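# THE NOISE SPECTRUM AND THE RATE OF IDENTIFICATION OF NON-INVERTIBLE GAUSSIAN WIENER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric identification of the non-linearity of a Wiener system with white Gaussian input, correlated Gaussian noise between the two blocks, and an exactly measured output. The linear part is unknown and exponentially stable, with a non-zero first coefficient and no zeros on the unit circle. The characteristic is Lipschitz and may have any number of folds, but some known interval of its values must have a bounded preimage. For every bounded, piecewise monotone noise spectrum, an explicit formula gives the logarithm of the minimax uniform error on a bounded interval, up to constant factors. The error decays polynomially in the number of data if and only if the spectrum has a gap. The algorithm attaining the polynomial rate does not need to know the spectrum and also applies to deterministic disturbances. It relies on an exhaustive search.

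**Key Words.** Wiener system, non-invertible characteristic, correlated noise, minimax rate, non-parametric estimation.

## 1. INTRODUCTION

The subject of the paper is the accuracy with which the static characteristic of a Wiener system can be recovered when correlated noise disturbs the signal passed from the linear block to the non-linear one.

Greblicki [5,6] identified such systems by regressing the input on the output. Greblicki and Hasiewicz [8] gave a wavelet version of the method, proved its convergence under correlated noise, and noted that its form is the same for every correlation structure. These algorithms rest on invertibility. Non-invertible characteristics have been estimated non-parametrically when the noise acts at the output [7,14]. With inner noise, they have been treated by parametric likelihood [9] or by inverting a Gaussian convolution [16]. In statistics the latter problem is called Berkson regression [2], and for independent normal errors its rates are logarithmic [12].

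We ask whether correlation of the noise changes what can be learned. Let $f$ be a bounded, piecewise monotone spectral density of the noise, and let $R_n$ be the minimax error from $n$ observations over the class of systems in Section 2. We prove that

$$\log\frac1{R_n}\asymp\log\log n+D_f(\log n),\qquad D_f(x)=\inf_{s\ge0}\big\{s+x\,|\{\omega:f(\omega)<e^{-s}\}|\big\},\tag{1}$$

where $|\cdot|$ is Lebesgue measure and $\asymp$ means equality up to constant factors. The rate is therefore set by the frequencies at which the noise is weakest. It is logarithmic for rational spectra and polynomial for spectra with a gap, and intermediate rates also occur.

An empty frequency band has been used before to undo a non-linear distortion that is known and monotone [11], unknown and invertible [3], or a known modulo folding [15]. Here the distortion is both unknown and non-invertible, and the band need not be empty. We know of no earlier result that relates the attainable rate in this situation to the noise spectrum.

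The algorithm is first examined for an arbitrary disturbance and then specialized to Gaussian noise. Next, a Hermite series algorithm is given for spectra that offer no gain. Finally, a lower bound for all algorithms completes the proof of (1).

## 2. THE WIENER SYSTEM

The system is described by

$$W_t=\sum_{j\ge1}\theta_jU_{t-j},\qquad V_t=W_t+Z_t,\qquad Y_t=m(V_t),$$

where the inputs $U_t$ are independent standard normal variables, with density $\phi$. Only $(U_t,Y_t)$, $1\le t\le n$, are measured. Both $\theta$ and $m$ are unknown. The gain can be moved freely between the blocks, so we normalize $\theta_1=1$.

**Assumption 1.** For some $\Gamma\ge1$ and $0<\beta<1$,

$$\theta_1=1,\qquad|\theta_j|\le\Gamma\beta^{j-1},\qquad\Gamma^{-1}\le\Big|\sum_j\theta_je^{-ij\omega}\Big|\le\Gamma,\quad\text{all }\omega.$$

Hence the covariance matrix of any finite set of the $W_t$ has its eigenvalues in $[\Gamma^{-2},\Gamma^2]$.

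**Assumption 2.** The characteristic $m$ is $\rho$-Lipschitz, takes every value in $[0,1]$, and $m^{-1}([0,1])\subset[-A,A]$.

Any known interval of values can be brought to $[0,1]$ by a change of output units. A suitable interval exists for every non-constant Lipschitz function having finite or infinite limits at $\pm\infty$, and thus for every characteristic admitted in [8]. Enlarging $A$, we suppose that $A\ge1$ and $\rho A\ge4$.

**Assumption 3.** The noise is a stationary zero-mean Gaussian process, independent of the input, with

$$EZ_tZ_{t+j}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\omega}f(\omega)\,d\omega,\qquad0\le f\le F.$$

**Assumption 4.** For every $u>0$, the set $\{f<u\}$ is a union of at most $k$ arcs of the circle.

Assumption 4 holds for every piecewise monotone density, in particular for the rational spectra of [8].

The error is measured by $\|\hat m-m\|=\sup_{|v|\le A}|\hat m(v)-m(v)|$. The *minimax error* $R_n$ is the infimum of those $\epsilon$ for which some estimate satisfies $P\{\|\hat m-m\|>\epsilon\}\le1/4$ for all $\theta,m$ obeying Assumptions 1 and 2. In this definition the estimate may depend on $f$.

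Positive constants $c,C$ may change from line to line and depend only on $\Gamma,\beta,\rho,A,F,k$. We always take $n$ larger than a constant of this kind. "With high probability" means with probability tending to one, uniformly for fixed values of these parameters.

## 3. THE OUTER-BRANCH IDENTIFICATION ALGORITHM

In this section Assumptions 3 and 4 are not used. The disturbance is any deterministic sequence $Z_t=z_t$ with

$$\frac1n\sum_{t=1}^n\exp\{z_t^2/(8F)\}\le2.\tag{2}$$

We put $\bar z=n^{-1}\sum_{t=1}^nz_t$ and

$$\varepsilon_\ell(z)=\min_{h\in\mathbb R^\ell,\ \|h\|_2=1}\ \max_{0\le t\le n-\ell}\Big|\sum_{j=1}^{\ell}h_jz_{t+j}\Big|.$$

This is the level to which the best filter of length $\ell$ and unit norm reduces the disturbance.

### 3.1. Background

The inverse of $m$ need not exist, but on $[0,1]$ its two *outer branches* do:

$$v_-(y)=\min m^{-1}(y),\qquad v_+(y)=\max m^{-1}(y).$$

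Suppose that a filter $b$ nearly annihilates the noise. Then $\sum b_jV_{t+j}$ is close to $\sum b_jW_{t+j}$, which is determined by the input. Occasionally this number is close to the largest value permitted by the constraints $v_-(Y_{t+j})\le V_{t+j}\le v_+(Y_{t+j})$. At such times each $V_{t+j}$ must lie near a specified end of its range. This reveals the neighbouring noise values, $Z_t$ can be interpolated, and we obtain a point of the graph of $m$.

The filter and the branches are unknown, so the algorithm searches for them. We shall show that any candidate which fits the data reproduces $m$ up to a shift.

### 3.2. Identification Algorithm

Let $C_0$ be a large constant and $\nu$ a small one, both fixed in the proof of Theorem A. Put

$$\ell=\lfloor\nu\log n\rfloor,\quad\eta=2^{-\ell},\quad p=\lceil\log^2n\rceil,\quad B=\frac{\sqrt{\log n}}{10\Gamma},\quad K=\{j:0<|j|\le3\ell\}.$$

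Let $\langle\cdot\rangle$ denote the average over $T=\{t:2p<t\le n-p\}$, and let $\psi(y)=(1-4|y-\frac12|)_+$. The *centre* of $m$ is

$$\kappa=\int v\,\psi(m(v))\,dv\Big/\int\psi(m(v))\,dv.$$

**Stage 1: Dynamics and centre.** For $1\le j\le p$ and $s$ in a finite set $\Xi$ specified in Lemma 2, compute

$$\hat q_j(s)=\big\langle\psi(Y_t)\,e^{sU_{t-1}-s^2/2}\,(U_{t-j}-s1_{\{j=1\}})\big\rangle.$$

Let $\hat s$ maximize $|\hat q_1|$ on $\Xi$. Set $\hat\theta_j=\hat q_j(\hat s)/\hat q_1(\hat s)$ and $\hat W_t=\sum_{j\le p}\hat\theta_jU_{t-j}$. Set also $\hat\kappa=\hat M_1/\hat M_0$, where

$$\hat M_r=\big\langle\psi(Y_t)\,U_{t-1}^r\,1\{U_{t-1}^2\le\log n\}/\phi(U_{t-1})\big\rangle.$$

**Stage 2: Selection.** A *rule* consists of

- coefficients $a_j,b_j\in n^{-1}\mathbb Z\cap[-\ell^4,\ell^4]$, $j\in K$;
- a threshold $\delta\in n^{-1}\mathbb Z\cap[0,1]$;
- two Haar step functions $x_\pm:[0,1)\to\eta\mathbb Z\cap[-A-1,A+1]$, constant on the cells $[l\eta,(l+1)\eta)$.

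Write $x_j=x_+$ if $b_j\ge0$, and $x_j=x_-$ otherwise. For $t\in T$ such that $Y_{t+j}\in[0,1)$ for all $j\in K$, define

$$\hat S_t=\sum_{j\in K}b_j\big(x_j(Y_{t+j})-\hat W_{t+j}\big),\qquad\hat X_t=\hat W_t+\sum_{j\in K}a_j\big(x_j(Y_{t+j})-\hat W_{t+j}\big).\tag{3}$$

For other $t$ put $\hat S_t=\infty$. The rule is *admissible* if

$$\langle1\{\hat S_t\le\delta,\ |\hat X_t|\le2\}\rangle\ge e^{-C_0\ell}.$$

With $T^*=\{t\in T:\hat S_t\le\delta+2\eta\}$, its Lipschitz envelope and its misfit are

$$\tilde m(v)=\min_{t\in T^*}\{Y_t+\rho|v-\hat X_t|\},\qquad\Delta=\max_{t\in T^*}\{Y_t-\tilde m(\hat X_t)\}.$$

Thus $\tilde m$ is $\rho$-Lipschitz and $0\le Y_t-\tilde m(\hat X_t)\le\Delta$ on $T^*$. Choose an admissible rule with the least $\Delta$.

**Stage 3: Alignment.** Compute

$$\tilde\kappa=\int_{-B}^Bv\,\psi(\tilde m(v))\,dv\Big/\int_{-B}^B\psi(\tilde m(v))\,dv.$$

The estimate $\hat m(v)$ is $\tilde m(v+\tilde\kappa-\hat\kappa)$ clipped to $[-2\rho A,2\rho A]$, an interval containing $m([-A,A])$. If any step is undefined, put $\hat m=0$.

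### 3.3. Convergence

From (2), for $|j|\le p$,

$$\max_t|z_t|\le C\sqrt{\log n},\qquad\langle z_{t+j}^2\rangle\le C,\qquad\langle Ee^{cV_t^2}\rangle\le C.\tag{4}$$

We need three lemmas.

**Lemma 1.** *Let a zero-mean Gaussian vector have covariance eigenvalues in $[\gamma_1,\gamma_2]$, $\gamma_1>0$. Let each of the events $\mathcal E_1,\dots,\mathcal E_N$ be determined by a block of its coordinates, with no coordinate in more than $d$ blocks. Then*

$$P\Big\{\Big|\frac1N\sum_t(1_{\mathcal E_t}-P\mathcal E_t)\Big|>u\Big\}\le2\exp\Big(-\frac{2Nu^2\gamma_1}{d\gamma_2}\Big).$$

*Proof:* We use [1, Theorem 1(i)]: if zero-mean jointly Gaussian vectors $\xi_t$ have joint covariance at most $\alpha\operatorname{diag}(\operatorname{cov}\xi_t)$, then $E\prod g_t(\xi_t)\le\prod(Eg_t(\xi_t)^\alpha)^{1/\alpha}$ for measurable $g_t\ge0$. Our blocks have joint covariance at most $d\gamma_2I$, so $\alpha=d\gamma_2/\gamma_1$ is allowed. Hoeffding's lemma gives $E\exp\{s\sum(1_{\mathcal E_t}-P\mathcal E_t)\}\le e^{N\alpha s^2/8}$, and Chernoff's bound follows. □

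**Lemma 2.** *There is a finite set $\Xi$, depending only on the constants of the class, such that with high probability*

$$\max_{j\le p}|\hat\theta_j-\theta_j|\le Cn^{-2/5},\qquad\max_{p<t\le n}|\hat W_t-W_t|\le n^{-1/3},\qquad|\hat\kappa-\kappa|\le|\bar z|+n^{-c}.$$

*Proof:* The function $g=\psi\circ m$ is $4\rho$-Lipschitz, vanishes outside $[-A,A]$, and attains its maximum 1. Hence $\int g\ge1/(4\rho)$.

Let $G(s)=\langle Eg(V_t+s)\rangle$. By (4), $G(0)\ge c$, and $G(s)\le C(s-A)^{-2}$ for $s>A$. Moreover $|G''|\le C$, because $W_t$ is normal with variance at least 1. So a sufficiently fine grid $\Xi$ in a sufficiently long interval satisfies $\max_\Xi|G'|\ge c$. Exponential tilting and Gaussian integration by parts give

$$E\hat q_j(s)=\langle E\,g(V_t+s)U_{t-j}\rangle=\theta_jG'(s).$$

Truncating $W_t$ after $p$ terms changes $\hat q_j(s)$ and $\hat M_r$ in $L^2$ by less than any power of $1/n$, and makes their summands $p$-dependent. These summands have second moments at most $C$ and $Cn^{1/2}\log^2n$, respectively. Therefore $\operatorname{var}\hat q_j(s)\le Cp/n$ and $\operatorname{var}\hat M_r\le n^{-1/3}$. Chebyshev's inequality yields the first claim. The second follows from it and from the Gaussian tails of $U_t$ and of the truncation error.

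The variable $\zeta_t=V_t-U_{t-1}$ is independent of $U_{t-1}$ and has mean $z_t$, so

$$E\hat M_r=\int_{u^2\le\log n}u^r\langle Eg(u+\zeta_t)\rangle\,du.$$

Over the whole line these integrals equal $\int g$ for $r=0$ and $(\kappa-\langle z_t\rangle)\int g$ for $r=1$. Since $\langle Ee^{c\zeta_t^2}\rangle\le C$, the omitted parts are at most $Cn^{-c}$. Finally, $|\langle z_t\rangle-\bar z|\le n^{-1/2}$ by (4). □

The next lemma turns one good filter into an interpolator $a$ and a filter $b$ that dominates it. Neither uses the central sample.

**Lemma 3.** *Let $\varepsilon=\varepsilon_\ell(z)$. There are $a,b\in\mathbb R^K$ with $|a_j|\le|b_j|\le64\ell^3$ such that, for all $t\in T$,*

$$\Big|\sum_{j\in K}a_jz_{t+j}-z_t\Big|\le\sqrt\ell\,\varepsilon,\qquad\Big|\sum_{j\in K}b_jz_{t+j}\Big|\le64\ell^3\varepsilon.\tag{5}$$

*Proof:* Extend the minimizing filter $h$ by zeros and shift it so that $|h_0|$ is maximal. Then $|h_0|\ge\ell^{-1/2}$. The choice $a_j=-h_j/h_0$ gives the first inequality, with $|a_j|\le1$, and $a_j=0$ for $|j|\ge\ell$.

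Let $u_j=(h_{j-s})_{|s|<2\ell}$. For $|j|<\ell$ these are unit vectors, and $u_j=\mathsf L^ju_0$, where $\mathsf L$ is the shift of two-sided sequences. Fix $0<|j|<\ell$ and put $\gamma=u_j^Tu_0$, $w=u_j-\gamma u_0$. Then

$$\mathsf L^{j\ell}u_0-\gamma^\ell u_0=\sum_{r=0}^{\ell-1}\gamma^{\ell-1-r}\mathsf L^{jr}w.$$

The two terms on the left have disjoint supports and $|\gamma|\le1$, so $\|w\|_2\ge1/\ell$.

Take $\xi$ standard Gaussian on the orthogonal complement of $u_0$ in $\mathbb R^{4\ell-1}$, and put $b_j=8\ell^2\xi^Tu_j$. Then $b_j=0$ for $j\notin K$. For $0<|j|<\ell$ the standard deviation of $b_j$ is at least $8\ell$, so all these $|b_j|$ are at least 1 with probability at least $3/4$. Also $\|\xi\|_1\le8\ell$ with probability at least $1/2$. Fix $\xi$ with both properties. Since $b$ is a combination of shifts of $h$ with total absolute weight at most $64\ell^3$, all claims follow. □

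**Theorem A.** *Let Assumptions 1 and 2 and condition (2) hold. For suitable constants $C_0$ and $\nu$, with high probability,*

$$\|\hat m-m\|\le C\big(\ell^3\varepsilon_\ell(z)+|\bar z|\big)+n^{-c}.$$

*Proof:* Because of the clipping, we may assume that $\ell^3\varepsilon$ is smaller than a suitable constant, where $\varepsilon=\varepsilon_\ell(z)$. The constant $C_0$ is fixed in Step 1 independently of $\nu$, and we require $(C_0+2)\nu\le1/10$.

Let $S_t,X_t$ be given by (3) with $W$ in place of $\hat W$. By Lemma 2 and (4), with high probability $\max_t|V_t|\le\log n$ and, for all rules and all $t$ with $S_t<\infty$,

$$|\hat S_t-S_t|\le\eta,\qquad|\hat X_t-X_t|\le\eta.\tag{6}$$

For a rule and two cells $I,I'\subset[-n,n]$ of the grid $\eta\mathbb Z$, let

$$\mathcal E_t(I,I')=\{S_t\le\delta+\eta,\ X_t\in I,\ V_t\in I'\}.$$

This event is determined by the block $(W_{t+j})_{|j|\le3\ell}$. There are at most $\exp(n^{1/4})$ choices of the rule and the cells. By Lemma 1, with high probability, all of them satisfy

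$$\big|\langle1_{\mathcal E_t(I,I')}\rangle-\langle P\mathcal E_t(I,I')\rangle\big|\le n^{-1/4}.\tag{7}$$

*Step 1: Some admissible rule has a small misfit.* Take $a,b$ from Lemma 3, rounding $a$ towards zero and $b$ away from zero. The bounds (5) increase by at most $\eta$. On each cell $I\subset[0,1)$, let $x_+$ be $\sup m^{-1}(I)$ rounded up to the grid, and let $x_-$ be $\inf m^{-1}(I)$ rounded down.

With $e_{tj}=x_j(Y_{t+j})-V_{t+j}$ we have $b_je_{tj}\ge0$. Therefore

$$S_t=\sum_j|b_je_{tj}|+\sum_jb_jz_{t+j},\qquad X_t-V_t=\sum_ja_je_{tj}+\sum_ja_jz_{t+j}-z_t.$$

Since $|a_j|\le|b_j|$,

$$|X_t-V_t|\le S_t+C(\ell^3\varepsilon+\eta).\tag{8}$$

We now show that $S_t$ is small sufficiently often. On $(A,\infty)$ the function $m$ stays below 0 or stays above 1. By the intermediate value theorem, $v_+$ is then monotone on $[0,1]$. Its values lie in $[-A,A]$, so its oscillation is at most $4A\eta$ on at least half of the cells. The same is true of $v_-$. Consequently the image under $m$ of each of the sets

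$$O_\pm=\{v:\ m(v)\in[0,1),\ |x_\pm(m(v))-v|\le(4A+1)\eta\}$$

has measure at least $1/2$. Hence $|O_\pm|\ge1/(2\rho)$.

Let $\mathcal E_t^\circ$ be the event that $|V_t|\le1$ and that, for each $j\in K$, $V_{t+j}$ belongs to $O_+$ if $b_j\ge0$ and to $O_-$ otherwise. Bounding the Gaussian density from below on $[-A,A]^{6\ell+1}$, we get

$$P\mathcal E_t^\circ\ge\exp\Big(-C\ell-\Gamma^2\sum_{|j|\le3\ell}z_{t+j}^2\Big).$$

By Jensen's inequality and (4), $\langle P\mathcal E_t^\circ\rangle\ge2e^{-C_0\ell}$ for a constant $C_0$, which we now fix. By Lemma 1, $\langle1_{\mathcal E_t^\circ}\rangle\ge e^{-C_0\ell}$ with high probability.

On $\mathcal E_t^\circ$ we have $\hat S_t\le C(\ell^3\varepsilon+\ell^4\eta)$. Let $\delta_0$ be this bound rounded up to $n^{-1}\mathbb Z$, and use it as the threshold. By (6) and (8), $|\hat X_t-V_t|\le C\delta_0\le1$ for all $t\in T^*$. So the rule is admissible, and the Lipschitz property of $m$ gives $\Delta\le C\delta_0$.

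*Step 2: Every admissible rule reproduces $m$ up to a shift and its misfit.* Take any admissible rule. By (6), a fraction at least $e^{-C_0\ell}$ of the times satisfy $S_t\le\delta+\eta$ and $|X_t|\le3$. These times are spread over at most $C\eta^{-2}\log n$ pairs of cells. By (7), some pair, with $I\subset[-4,4]$, satisfies

$$\langle P\mathcal E_t(I,I')\rangle\ge e^{-(C_0+2)\ell}\ge n^{-1/10}.$$

Write $I'=I+\tau$. The last bound in (4) gives $|\tau|\le C\sqrt\ell$, with $C$ independent of $\nu$. We choose $\nu$ so small that $|\tau|\le B/2$.

Neither $S_t$ nor $X_t-W_t$ depends on the coordinate $W_t$. Hence, for $u\in\eta\mathbb Z$, the set $\mathcal E_t(I+u,I'+u)$ is the translate of $\mathcal E_t(I,I')$ by $u$ along this coordinate. The likelihood ratio of such a translation has second moment at most $e^{\Gamma^2u^2}$. By the Cauchy–Schwarz inequality,

$$P\mathcal E_t(I+u,I'+u)\ge\big(P\mathcal E_t(I,I')\big)^2e^{-\Gamma^2u^2}.$$

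For $|u|\le2B$, the average of the right-hand side is at least $n^{-1/5-1/25}>n^{-1/4}$. By (7), each of these translated events occurs for some $t$.

Given $|v|\le B$, choose $u$ with $v\in I+u$ and a corresponding $t$. Then $t\in T^*$, $|\hat X_t-v|\le2\eta$, and $|V_t-v-\tau|\le\eta$. Therefore

$$|\tilde m(v)-m(v+\tau)|\le\Delta+3\rho\eta,\qquad|v|\le B.\tag{9}$$

*Step 3: The shift is removed.* For the chosen rule, the right-hand side of (9) is at most $C\delta_0<1/4$. So on $[-B,B]$ the functions $\psi(\tilde m(v))$ and $\psi(m(v+\tau))$ differ by at most $C\delta_0$, and both vanish outside $[-A-\tau,A-\tau]\subset[-B,B]$. As $\int\psi\circ m\ge1/(4\rho)$, we obtain $|\tilde\kappa+\tau-\kappa|\le C\delta_0$. Lemma 2 gives

$$|\tilde\kappa-\hat\kappa+\tau|\le C\delta_0+|\bar z|+n^{-c}.$$

It remains to apply (9) at $v+\tilde\kappa-\hat\kappa\in[-B,B]$ and to note that $\ell^4\eta\le n^{-c}$. □

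## 4. THE ALGORITHM UNDER GAUSSIAN NOISE

Let $\lambda_\ell$ be the least eigenvalue of the covariance matrix of $(Z_1,\dots,Z_\ell)$. Specializing Theorem A, we obtain the following.

**Theorem G.** *Under Assumptions 1–3, with high probability,*

$$\|\hat m-m\|\le C(\log n)^{7/2}\sqrt{\lambda_\ell}+n^{-c}.\tag{10}$$

*In particular, if $f\le u$ on an arc of length $\mu>0$, then with high probability*

$$\|\hat m-m\|\le C(\log n)^{7/2}\sqrt u+C(\log n)^4n^{-c\mu}.\tag{11}$$

*Proof:* The left-hand side of (2) has mean at most $2/\sqrt3$ and, by the Gaussian Poincaré inequality, variance at most $C/n$. So (2) holds with high probability, and so does $|\bar Z|\le n^{-1/3}$. Taking for $h$ an eigenvector belonging to $\lambda_\ell$, we get $\varepsilon_\ell(Z)\le2\sqrt{\lambda_\ell\log n}$ with probability at least $1-2/n$. Theorem A, applied conditionally on the noise, gives (10).

Let $\omega_0$ be the midpoint of the arc, $M=\lceil2\pi e/\mu\rceil$, $r=\lfloor(\ell-1)/M\rfloor$, and

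$$P(\omega)=\Big(\frac1M\sum_{j=0}^{M-1}e^{ij(\omega-\omega_0)}\Big)^r.$$

Outside the arc, $|P|\le e^{-r}$. Since $P(\omega_0)=1$ and $P$ has at most $\ell$ coefficients, $(2\pi)^{-1}\int|P|^2\ge1/\ell$. Thus

$$\lambda_\ell\le\frac{\int f|P|^2}{\int|P|^2}\le u+F\ell e^{-2r}\le u+C\ell e^{-c\mu\ell},$$

and (11) follows. □

## 5. THE HERMITE SERIES ALGORITHM

If $f$ is bounded away from zero, (10) does not even give convergence. For such noise we use the classical Hermite deconvolution, which needs the noise variance.

Let $H_r$ be the Hermite polynomials orthonormal with respect to $\phi$, and let $\hat\sigma^2=\sum_{j\le p}\hat\theta_j^2+EZ_0^2$. With $N=\lfloor c_1\log n\rfloor$, put

$$\hat\alpha_r=\hat\sigma^r\langle Y_tH_r(U_{t-1})\rangle,\qquad0\le r\le N.$$

The estimate $\check m$ is the projection of $\sum_{r\le N}\hat\alpha_rH_r(v/\hat\sigma)$, in $L^2[-A,A]$, onto the closed convex set of $\rho$-Lipschitz functions.

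**Theorem H.** *Under Assumptions 1–3, for a sufficiently small constant $c_1$, with high probability $\|\check m-m\|\le C(\log n)^{-1/3}$.*

*Proof:* Let $\sigma^2=EV_0^2\in[1,\Gamma^2+F]$ and expand $m(\sigma x)=\sum\alpha_rH_r(x)$. The Lipschitz condition gives $\sum r\alpha_r^2\le\rho^2\sigma^2$. Also $\sum\alpha_r^2\le C$, because $|m(v)|\le\rho(|v|+A)$.

The correlation coefficient of $V_t$ and $U_{t-1}$ is $1/\sigma$, so $EY_tH_r(U_{t-1})=\sigma^{-r}\alpha_r$. The Gaussian vector $(V_t,U_{t-1})_{t\in T}$ has covariance at most $CI$. Using $H_r'=\sqrt rH_{r-1}$ and $EU_0^2H_{r-1}^2(U_0)=2r-1$, we get from the Poincaré inequality

$$\operatorname{var}\langle Y_tH_r(U_{t-1})\rangle\le C(r+1)^2/n.$$

By Lemma 2, $|\hat\sigma-\sigma|\le n^{-1/3}$ with high probability, and then $\hat\sigma^N\le n^{1/10}$ for small $c_1$. Hence $\sum_{r\le N}(\hat\alpha_r-\alpha_r)^2\le n^{-c}$ with high probability, while $\sum_{r>N}\alpha_r^2\le C/N$.

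The squared error in $L^2[-A,A]$ is thus at most $C/N$, both before and after projection. Since $\check m-m$ is $2\rho$-Lipschitz, its maximum modulus is at most $CN^{-1/3}$. □

## 6. THE LOWER BOUND

Two facts are needed. First, white noise of standard deviation $s$ conceals folds of height almost $s$. Second, the noise at the informative times contains a white component, whose size can be read from $f$.

For an integer $M\ge1$, let $\chi$ vanish outside $[-1,1]$ and put

$$\chi(\cos\vartheta)=\frac{\sin(M\vartheta)\,|\sin(M\vartheta)|}{2M^2},\qquad0\le\vartheta\le\pi.$$

As $|\sin M\vartheta|\le M\sin\vartheta$, this function is 1-Lipschitz. For $0<s\le\min(1/2,1/\rho)$, the characteristics

$$m_\pm(v)=-1+\rho(v-A/2)_+\pm\rho s\,\chi(v/s)$$

satisfy Assumption 2, and $\|m_+-m_-\|=\rho s/M^2$. If the two laws of the data are at total variation distance less than $1/2$, the usual two-point argument gives

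$$R_n\ge\rho s/(2M^2).\tag{12}$$

**Lemma 4.** *For standard normal $\xi$ and every real $w$, the laws of $m_+(w+s\xi)$ and $m_-(w+s\xi)$ are at total variation distance at most $Ce^{-M}$.*

*Proof:* For a Borel set $\mathcal B$, the difference of the two probabilities is

$$\int_0^\pi d(\vartheta)\,\phi(\cos\vartheta-w/s)\sin\vartheta\,d\vartheta,$$

where $d(\vartheta)=1_{\mathcal B}(-1+y(\vartheta))-1_{\mathcal B}(-1-y(\vartheta))$ and $y(\vartheta)=\rho s\sin(M\vartheta)|\sin(M\vartheta)|/(2M^2)$.

The function $d$ is odd and $2\pi/M$-periodic. As in the classical Korkin–Zolotarev argument, it is therefore orthogonal on $[0,\pi]$ to $P(\cos\vartheta)\sin\vartheta$ for every polynomial $P$ of degree at most $M-2$. The function $\phi(x-w/s)$ is bounded by an absolute constant on the complex disc $|x|\le e$. By Cauchy's estimate, its Taylor polynomial of that degree approximates it on $[-1,1]$ to within $Ce^{-M}$. □

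For the second fact we use two results on functions $P(x)=\sum_ap_a(x)e^{i\alpha_ax}$, with real $\alpha_a$ and polynomials $p_a$. Let $N=\sum_a(1+\deg p_a)$.

- **(N)** For an interval $I$ and a set $I_0\subset I$ of positive measure, $\sup_I|P|\le(C|I|/|I_0|)^{N-1}\sup_{I_0}|P|$, with an absolute $C$ [13]. Polynomial coefficients are obtained from constant ones by letting exponents coalesce.
- **(T)** If $P\not\equiv0$, it has at most $3N+4\varrho\max_a|\alpha_a|$ zeros in any disc of radius $\varrho$ [17].

The next lemma is a discrete inequality of Logvinenko–Sereda type. Local approximation by such functions follows Kovrijkine [10]. The use of zero counting to apply (N) to discrete sets follows Friedland and Yomdin [4].

**Lemma 5.** *There are constants $Q_0,L_0,\mu_0,C>0$, depending only on $k$, with the following property. Let $L\ge L_0$ be an integer, and let a finite set $J\subset\mathbb Z$ satisfy*

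$$\#\{1\le x\le L:\ t+Qx\notin J\}\ge L/8,\qquad\text{all }t\in J,\ 1\le Q\le Q_0.\tag{13}$$

*Let $\Omega$ be a union of at most $k$ arcs, of total length $\mu\le\mu_0$. Then every sequence $h$ supported on $J$, with $\hat h(\omega)=\sum h_te^{-it\omega}$, satisfies*

$$\mathcal I:=\frac1{2\pi}\int_{\Omega^c}|\hat h|^2\ge e^{-C(1+\mu L)}\|h\|_2^2.$$

*Proof:* Take the arcs $\Omega_a$ disjoint and choose $\omega_a\in\Omega_a$. By Dirichlet's approximation theorem, there is an integer $1\le Q\le Q_0(k)$ with $Q\omega_a\equiv\alpha_a\pmod{2\pi}$ and $|\alpha_a|\le10^{-3}$ for all $a$. For an integer $1\le r\le L/(1000k^2)$, define

$$P_t(x)=\sum_ae^{i\alpha_ax}\frac1{2\pi}\int_{\Omega_a}\hat h(\omega)e^{it\omega}\sum_{l=0}^{r-1}\frac{(iQx(\omega-\omega_a))^l}{l!}\,d\omega,$$

where $\omega-\omega_a$ is measured along the arc. For integers $0\le x\le L$, put $d_t(x)=h_{t+Qx}-P_t(x)$. Taylor's formula and Parseval's identity give

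$$\sum_{t\in\mathbb Z}|d_t(x)|^2\le\mathcal I+(eQ_0L\mu/r)^{2r}\|h\|_2^2.\tag{14}$$

Fix $t\in J$ and let $y_t=\big(16L^{-1}\sum_{x=1}^L|d_t(x)|^2\big)^{1/2}$. At most $L/16$ of the integers $x\in[1,L]$ have $|d_t(x)|>y_t$. By (13), at least $L/16$ of them therefore satisfy $|P_t(x)|\le y_t$.

Let $y>y_t$. By (T), the function $|P_t|^2-y^2$ has at most $3(2k^2r+1)+0.008L\le L/50$ zeros in $[0,L+1]$. Hence $|P_t|<y$ throughout at least $L/25$ of the intervals $[x,x+1)$. Applying (N) and letting $y\downarrow y_t$, we obtain $|P_t(0)|\le C^ry_t$.

Thus $|h_t|\le|d_t(0)|+C^ry_t$. Squaring, summing over $J$, and using (14), we find $C_1=C_1(k)$ such that

$$\|h\|_2^2\le C_1^{2r}\big\{\mathcal I+(eQ_0L\mu/r)^{2r}\|h\|_2^2\big\}.$$

Choose $r=1+\lfloor2eC_1Q_0L\mu\rfloor$, which is in the allowed range for large $L_0$ and small $\mu_0$. The last term then contributes at most $\|h\|_2^2/4$, so $\mathcal I\ge\frac34C_1^{-2r}\|h\|_2^2$. □

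**Theorem L.** *Let Assumptions 1–4 hold, $0<u\le1$, and $\mu=|\{f<u\}|$. Then, even if the linear subsystem is known,*

$$R_n\ge c(\log n)^{-5/2}\sqrt u\;n^{-C\mu}.\tag{15}$$

*Proof:* Take first $M=1$ and $s=1/(4n)$. With probability at least $3/4$ no $V_t$ falls in $[-s,s]$, so (12) gives $R_n\ge c/n$. This proves (15) when $\mu>\mu_0$.

Let now $\mu\le\mu_0$. Introduce $\tilde V_t=V_t+\gamma\xi_t$, where $\gamma=1/(4\sqrt{\log n})$ and $\xi$ is an independent standard Gaussian white noise. Put

$$J=\{1\le t\le n:\ \tilde V_t>-1\}.$$

With probability at least $1-2/n$ we have $|\gamma\xi_t|\le1/2$ for all $1\le t\le n$. Then $Y_t=-1$ at all observed times outside $J$, under both $m_+$ and $m_-$. It therefore suffices to show that the two laws of $(U,\tilde V,Y_J)$ are close. Here $U$ is the entire input sequence, $\tilde V=(\tilde V_1,\dots,\tilde V_n)$, and $Y_J=(Y_t)_{t\in J}$. The law of $(U,\tilde V)$ does not depend on the characteristic.

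The process $\tilde V_t$ has spectral density between $\Gamma^{-2}$ and $\Gamma^2+F+1$. Its variance is at least 1, so $P\{\tilde V_t\le-1\}>0.15$. By Lemma 1 and a union bound, (13) holds with high probability for $L=\lceil C\log n\rceil$.

Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. When (13) holds, Lemma 5 with $\Omega=\{f<u\}$ shows that the submatrix indexed by $J$ satisfies

$$\Sigma_J\ge\Lambda I,\qquad\Lambda=ue^{-C(1+\mu L)}.$$

Given $(U,\tilde V)$, the set $J$ is fixed and $(V_1,\dots,V_n)$ is Gaussian with covariance

$$\gamma^2\Sigma(\Sigma+\gamma^2I)^{-1}\ge\gamma^2\Sigma/(F+1).$$

Set $s^2=\gamma^2\Lambda/(F+1)$. When (13) holds, the conditional law of $V_J$ is that of $V'+s\xi'$, with $\xi'$ standard Gaussian and independent of $V'$. Conditionally also on $V'$, the outputs in $J$ are independent. By Lemma 4 with $M=\lceil2\log n\rceil$, their two joint laws are at distance at most $Cne^{-M}\le C/n$.

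The laws of the data are thus at distance $o(1)$, and (12) gives (15). □

## 7. THE MINIMAX RATE

Combining Theorems G, H and L, we arrive at the main result.

**Theorem M.** *Under Assumptions 1–4, with $D_f$ as in (1),*

$$c\{\log\log n+D_f(\log n)\}\le\log\frac1{R_n}\le C\{\log\log n+D_f(\log n)\}.$$

*The constants depend on $f$ only through $F$ and $k$.*

*Proof:* Put $D=D_f(\log n)$. The right inequality follows from (15) on setting $u=e^{-s}$ and optimizing over $s\ge0$.

For the left inequality, Theorem H gives

$$\log(1/R_n)\ge\tfrac14\log\log n.$$

This suffices if $D=0$. Otherwise, taking $s=D/2$ in the definition of $D$ shows that $|\{f<e^{-D/2}\}|\ge D/(2\log n)$. So $f<e^{-D/2}$ on an arc of length $D/(2k\log n)$, and (11) gives

$$\log(1/R_n)\ge cD-5\log\log n.$$

Add the two bounds with weights $40/41$ and $1/41$. □

**Corollary.** *Let Assumptions 1–4 hold.*

*(a) With $\mu=|\{f=0\}|$, all limit points of $\log(1/R_n)/\log n$ lie in $[c\mu,C\mu]$. Thus $R_n$ decays polynomially if and only if $f$ vanishes on an arc of positive length.*

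*(b) Let the noise be the output of a non-zero stable rational filter driven by white Gaussian noise. Let $d\ge0$ be the largest multiplicity of its zeros on the unit circle. Then, with constants depending also on the filter,*

$$c(\log n)^{-d-5/2}\le R_n\le C(\log n)^{-\max(d-7/2,\,1/3)}.$$

*(c) If $f(\omega)=\exp(-|\omega|^{-\alpha})$ for a fixed $\alpha>0$, then $\log(1/R_n)\asymp(\log n)^{\alpha/(1+\alpha)}$.*

*(d) Let $0<\epsilon\le1$. If $f\ge\epsilon^2$ everywhere and $f\le2\epsilon^2$ on an arc of length $\mu>0$, then*

$$c\,\epsilon(\log n)^{-5/2}\le R_n\le C\epsilon(\log n)^{7/2}+C(\log n)^4n^{-c\mu}.$$

*Proof:* (a) As $x\to\infty$, $D_f(x)/x\to\inf_s|\{f<e^{-s}\}|=\mu$. The set $\{f=0\}$ is a decreasing intersection of unions of at most $k$ arcs, and so is itself such a union, with single points allowed.

(b) The set $\{f<c(\log n)^{-2d}\}$ has measure at most $1/\log n$, so (15) gives the lower bound. For some $\omega_0$ we have $f(\omega)\le C|e^{i\omega}-e^{i\omega_0}|^{2d}$. Test the covariance matrix on $h_j=e^{ij\omega_0}\varphi(j/\ell)$, where $\varphi$ is a fixed smooth bump supported in $(0,1)$. The $d$-th differences of $\varphi(j/\ell)$ are $O(\ell^{-d})$, whence $\lambda_\ell\le C\ell^{-2d}$. Now apply (10) and Theorem H.

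(c) For large $s$ we have $|\{f<e^{-s}\}|=2s^{-1/\alpha}$, so $D_f(x)\asymp x^{\alpha/(1+\alpha)}$.

(d) Use (15) with $u=\epsilon^2$ and (11) with $u=2\epsilon^2$. □

## 8. FINAL REMARKS

1. The joint law of the input sequence and a single output depends on the noise only through its variance. The differences between the rates in the Corollary are therefore invisible in the direct and inverse regression functions. They come entirely from the dependence between outputs.

2. The innovation variance does not determine the rate either. It equals 1 for all the noise filters $(1-z^{-1})^d$, whereas the exponent in (b) grows with $d$. In case (d), up to logarithmic factors and a polynomially small term, the attainable error is the smallest spectral amplitude of the noise.

3. Theorem L concerns the worst case over a class containing characteristics with many folds. It does not conflict with the polynomial rates known for smooth invertible characteristics [6].

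4. The Lipschitz condition alone would not give Theorem M. Let the noise have innovation variance $\sigma_0^2>0$, and take $m_\pm(v)=\pm\rho s\sin(v/s)$ with $s=\sigma_0/(2\sqrt{\log n})$. Given the input and the past noise, $V_t/s$ modulo $2\pi$ is within $Cn^{-2}$ of the uniform law. The two laws of the data are then within $C/n$ of each other, so no rate faster than $(\log n)^{-1/2}$ is possible over all $\rho$-Lipschitz functions.

5. Theorem M determines the exponent of the rate up to constant factors. The exact exponents in (a) and (b) remain open, and noise added at the output is not covered.

6. The algorithm of Section 3 uses the constants of the class, but not the spectrum or the location of its quiet band. It examines a number of rules exponential in a small power of $n$, and we make no claim of computational efficiency.
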